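\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}

\newcommand{\BBB}{\mathcal B}
\newcommand{\CCC}{\mathcal C}
\newcommand{\DDD}{\mathcal D}
\newcommand{\HHH}{\mathcal H}
\newcommand{\HhH}{\mathscr H}
\newcommand{\PPP}{\mathcal P}
\newcommand{\TTT}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\error}{{\rm error}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\RepDim}{\operatorname{RepDim}}
\newcommand{\DRepDim}{\operatorname{DRepDim}}
\newcommand{\point}{\mathtt{POINT}}
\newcommand{\RS}{\mathtt{RS}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
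\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Only Finite Classes Have Proper Pure-Private Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim and Stemmer characterized the sample complexity of learning with pure differential privacy by the size of a probabilistic representation, and showed that some infinite classes can be learned from a constant number of samples. The hypotheses of these learners are far more complex than the concepts they learn. We ask whether this is ever avoidable. In particular, is there an infinite class that probabilistically represents itself?

We show that there is none: a concept class has a proper pure-private learner if and only if it is finite. Quantitatively, every pure-private learner for a class $\CCC$ whose hypothesis class has dual VC dimension $w$ needs $\Omega(\ln|\CCC|/w)$ samples. The generic learner of Kasiviswanathan et al.\ is therefore an optimal proper learner for \emph{every} class of bounded VC dimension. Among classes with at least $N$ concepts and VC dimension at most $v$, the smallest proper sample complexity is $\Theta(2^{-v}\ln N+\ln\ln N)$.

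We also show that probabilistic representations give proper learners no advantage over deterministic ones, and that the concepts with small teaching sets form a canonical proper representation. Finally, we construct classes that are properly learnable at all accuracies $\alpha$ from $(\ln|\CCC|)^{o(1)}\cdot\ln(1/\alpha)/\alpha$ samples.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A private learner, as defined by Kasiviswanathan et al.~\cite{KLNRS}, is a PAC learner~\cite{Valiant} that is differentially private~\cite{DMNS} with respect to its sample. Unless stated otherwise, privacy in this paper is pure ($\delta=0$). Every finite class $\CCC$ has a private learner with sample complexity $O(\ln|\CCC|)$~\cite{KLNRS}. This generic learner is \emph{proper}: its output is a member of $\CCC$.

Improper learners can do much better. Beimel, Nissim and Stemmer~\cite{BNS} showed that their sample complexity is characterized by the representation dimension $\RepDim(\CCC)$, which is constant even for the infinite class of point functions over $\N$. The saving comes with a change in the form of the output. The target is described by one integer, whereas the hypothesis is an infinite random string.

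One could try to make such a learner proper by adding its hypotheses to the concept class. The new concepts must then be learned as well, which may require further hypotheses, and so on. We ask whether this process can close up. Is any infinite class properly and privately learnable, and how large can a class be if it has a proper private learner with a given sample size? In the language of~\cite[Section~6.2]{BNS}, we ask which classes have a small representation using themselves as the hypothesis class. As in that work, we count samples and disregard running time.

\subsection{Related Work}

In this subsection and the next, the accuracy, confidence and privacy parameters are small constants unless they appear explicitly.

Beimel, Kasiviswanathan and Nissim~\cite{BKN} proved that properly learning $\point_d$, the point functions over $\{0,1\}^d$, takes $\Omega(d)$ samples, although $O(1)$ samples suffice for an improper learner. They also introduced deterministic representations. Chaudhuri and Hsu~\cite{CH} proved that thresholds on an interval have no proper private learner. These are packing arguments for particular classes. They do not extend to superclasses, because enlarging a class can make proper learning easier.

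Beimel et al.~\cite{BNS} introduced probabilistic representations, including a version restricted to a given hypothesis class. They bounded the deterministic representation dimension of a class over $\{0,1\}^d$ by $\DRepDim(\CCC)=O(\RepDim(\CCC)+\ln d)$, and noted that their method for boosting the accuracy of a representation does not preserve the hypothesis class. Feldman and Xiao~\cite{FX} identified $\RepDim$ and $\DRepDim$ with public-coin and private-coin one-way communication complexity. The classical lower bound for private coins~\cite{KN} then gives $\DRepDim(\CCC)=\Omega(\ln\ln|\CCC|)$. This does not bound the sample complexity, which corresponds to public coins.

The closest result to ours is due to Bun, Nissim, Stemmer and Vadhan~\cite[Theorem~1.6]{BNSV}. They showed that point functions over an infinite domain cannot be privately learned using a countable hypothesis class. We extend this from point functions to every infinite class, and from countable hypothesis classes to countable unions of classes of finite VC dimension.

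Under approximate privacy, learnability is equivalent to finite Littlestone dimension~\cite{ALMM,BLM}, and the same holds for proper learnability~\cite{GGKM}. Two recent works characterize the approximate-private sample complexity when arbitrary hypotheses are allowed~\cite{DS,YDL}. Thus, of the four combinations of pure or approximate privacy with proper or improper learning, three have a structural description of the learnable classes. As far as we know, none was available for proper pure-private learning.

\subsection{Our Results}

We prove that a class has a proper private learner if and only if it is finite (Theorem~\ref{thm:finite}). The obstruction applies well beyond proper learners. No infinite class can be privately learned using a countable union of classes of finite VC dimension. This rules out, for instance, all learners that output a polynomial threshold function or a ReLU network, even with real coefficients and with no bound on the size of the output.

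The quantitative form of this result is a converse to the generic bound of~\cite{KLNRS}. Learning $\CCC$ using a hypothesis class $\BBB$ takes $\Omega(\ln|\CCC|/\VC^*(\BBB))$ samples, where $\VC^*$ is the dual VC dimension (Theorem~\ref{thm:lower}). Hence every class of bounded VC dimension has proper sample complexity $\Theta(\ln|\CCC|)$. For general classes we determine the largest possible saving. The easiest class with at least $N$ concepts and VC dimension at most $v$ has proper sample complexity
$$\Theta\left(\frac{\ln N}{2^v}+\ln\ln N\right)$$
(Theorem~\ref{thm:tight}). So a large class can be easy for a proper private learner only if its VC dimension is \emph{large}.

The proof is short. A private learner with $m$ samples yields a fixed distribution over hypotheses that is accurate with probability $e^{-O(m)}$, whatever the target and the distribution of examples. We show that the majority of $O(\VC^*(\BBB))$ draws from this distribution equals any given concept \emph{exactly} with probability $e^{-O(m\VC^*(\BBB))}$. These events are disjoint for different concepts, which bounds their number. Expressing a concept as a majority of $O(\VC^*)$ hypotheses, by minimax and sampling, is an idea of Moran and Yehudayoff~\cite{MY}. We apply it to distributions of bounded density, as in the minimax proof of the hard-core lemma~\cite{Imp}. Majorities of draws from a representation were used for boosting in~\cite{BNS,AMSY}.

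We then characterize the proper sample complexity of individual classes. Up to a constant factor and a small loss in accuracy, it is the size of the smallest \emph{deterministic} representation inside the class (Theorem~\ref{thm:derand}). The unrestricted $\DRepDim(\CCC)$ also acquires an exact meaning, as the smallest proper sample complexity of a class containing $\CCC$ (Theorem~\ref{thm:super}). Up to a polynomial loss, the right representation can be named explicitly: it consists of the concepts that have small teaching sets (Theorem~\ref{thm:teach}). We also show that boosting the accuracy of a proper representation increases its size at most exponentially, and that this increase can be necessary (Example~\ref{ex:boost}).

Finally, we consider classes that are easy at all accuracies simultaneously. Improper learners achieve the rate $\ln(1/\alpha)/\alpha$ through boosting. For proper learners with this rate, one might expect the leading factor to be at least a fixed power of $\ln|\CCC|$. This is false. Using a tower of polynomial substitutions, we embed $\point_d$ in a single class that is properly learnable from $d^{O(1/\ln\ln d)}\ln(1/\alpha)/\alpha$ samples for every $\alpha$ (Theorem~\ref{thm:tower}).

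\myparagraph{Open Problem.} We do not know whether this last construction is optimal. Our lower bound on its leading factor is only $\Omega(\ln d)$. We can reach $\poly(\ln d)$, but only with an overhead that is quasi-polynomial in $\ln(1/\alpha)$.

\section{Preliminaries}

\myparagraph{Notation.} Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, unless a subscript indicates otherwise. We write $\maj(h_1,\dots,h_T)$ for the pointwise majority of boolean functions, with ties broken to $1$.

The domain $X$ is finite or countable. The lower bounds carry over to any domain, since every countable set of concepts remains distinct on some countable set of points, to which the learner can be restricted. For a random hypothesis $h$ we assume only that each $h(x)$ is a random variable.

\subsection{Preliminaries from Privacy}

\begin{definition}[\cite{DMNS}]
An algorithm $A$ is \emph{$\epsilon$-differentially private} if $\Pr[A(S)\in G]\le e^{\epsilon}\Pr[A(S')\in G]$ for every event $G$ and every two databases $S,S'$ that differ in one entry.
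\end{definition}

Applying the definition $k$ times shows that databases differing in at most $k$ entries satisfy
\begin{equation}\label{eq:group}
\Pr[A(S')\in G]\ge e^{-\epsilon k}\Pr[A(S)\in G].
\end{equation}

\subsection{Preliminaries from Learning Theory}

Concept classes and hypothesis classes are nonempty sets of functions $X\to\{0,1\}$. For a distribution $\DDD$ on $X$, let $\error_\DDD(c,h)=\Pr_{x\sim\DDD}[h(x)\ne c(x)]$. We call $h$ \emph{$\alpha$-good} for $c$ and $\DDD$ if this error is at most $\alpha$. The \emph{point function} $c_x$ is the indicator of $\{x\}$.

\begin{definition}[\cite{Valiant,KLNRS}]
An \emph{$(\alpha,\beta,\epsilon)$-PPAC learner for $\CCC$ using $\BBB$} with sample size $m\ge1$ is an $\epsilon$-differentially private algorithm from $(X\times\{0,1\})^m$ to $\BBB$ with the following property. For every $c\in\CCC$ and every $\DDD$, on $m$ independent examples from $\DDD$ labeled by $c$, its output is $\alpha$-good with probability at least $1-\beta$. The learner is \emph{proper} if it uses $\CCC$.
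\end{definition}

The VC dimension $\VC(\BBB)$ is the largest size of a set of points on which $\BBB$ realizes all labelings. The \emph{dual VC dimension} $\VC^*(\BBB)$ is the largest $w$ for which some $h_1,\dots,h_w\in\BBB$ make the map $x\mapsto(h_1(x),\dots,h_w(x))$ onto $\{0,1\}^w$. By convention we take $\VC^*(\BBB)$ to be at least $1$. Both dimensions are determined by the restrictions of $\BBB$ to finite sets, and neither increases when the domain is restricted.

\begin{proposition}[Assouad~\cite{Assouad}]\label{prop:assouad}
If $\VC(\BBB)$ is finite, then $\VC^*(\BBB)<2^{\VC(\BBB)+1}$.
\end{proposition}

\subsection{Representations}

\begin{definition}[\cite{BKN,BNS}]
A finite class $\HHH$ is an \emph{$\alpha$-representation} of $\CCC$ if it contains an $\alpha$-good hypothesis for every $c\in\CCC$ and every $\DDD$. Its size is $\size(\HHH)=\ln|\HHH|$.

A distribution $\PPP$ on a family $\HhH$ of finite classes is an \emph{$(\alpha,\beta)$-probabilistic representation} of $\CCC$ if, for every $c\in\CCC$ and every $\DDD$, a class drawn from $\PPP$ contains an $\alpha$-good hypothesis with probability at least $1-\beta$. Its size is the largest size of a class in $\HhH$.

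A representation \emph{uses} $\BBB$ if all its hypotheses lie in $\BBB$, and is \emph{proper} if it uses $\CCC$.
\end{definition}

We write $\DRepDim_\alpha(\CCC,\BBB)$ for the smallest size of an $\alpha$-representation using $\BBB$, and $\RepDim_\alpha(\CCC,\BBB)$ for the smallest size of an $(\alpha,\frac14)$-probabilistic representation using $\BBB$. With $\alpha=\frac14$ and no restriction on hypotheses, these are $\DRepDim(\CCC)$ and $\RepDim(\CCC)$.

All our learners come from the next proposition, which is proved using the exponential mechanism~\cite{MT}. It applies in particular to deterministic representations, with any $\beta$.

\begin{proposition}[{\cite[Section~3.1]{BNS}}]\label{prop:learn}
Let $\epsilon\le1$. If $\CCC$ has an $(\alpha/6,\beta/4)$-probabilistic representation of size $r$ using $\BBB$, then it has an $(\alpha,\beta,\epsilon)$-PPAC learner using $\BBB$ with sample size $O\big((r+\ln(4/\beta))/(\alpha\epsilon)\big)$.
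\end{proposition}

Averaging over $x\sim\DDD$ gives a convenient way to verify that a class is a representation.

\begin{observation}\label{obs:avg}
Let $\HHH$ be finite. Suppose that for every $c\in\CCC$ there is a random $h\in\HHH$ with $\Pr[h(x)\ne c(x)]\le\alpha$ for all $x$. Then $\HHH$ is an $\alpha$-representation of $\CCC$.
\end{observation}

\begin{remark}\label{rem:finite}
When constructing a representation of a finite class $\CCC$, we may assume that $X$ is finite. Call two points equivalent if no concept distinguishes them, and keep one point from each equivalence class. A representation on these points extends to $X$ by making its hypotheses constant on equivalence classes. This extension takes proper representations to proper representations.
\end{remark}

\subsection{Concentration Bounds}

By Hoeffding's inequality, the mean of $T$ independent bits exceeds its expectation by $\gamma$ or more with probability at most $e^{-2\gamma^2T}$. The same holds for the lower tail. We also use the uniform convergence theorem, with the roles of points and hypotheses exchanged.

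\begin{proposition}[\cite{VC,Talagrand}]\label{prop:uc}
There is a constant $K\ge1$ for which the following holds. Let $X$ be finite, let $\nu$ be a distribution on $\BBB$, let $0<\gamma\le\frac12$, and let $T\ge K\VC^*(\BBB)/\gamma^2$. With probability at least $\frac12$, independent draws $h_1,\dots,h_T\sim\nu$ satisfy
$$\Big|\frac1T\sum_{i=1}^Th_i(x)-\E_{h\sim\nu}[h(x)]\Big|<\gamma\qquad\text{for all }x\in X.$$
\end{proposition}

\section{The Sample Complexity of Proper Private Learners}

In this section we bound the number of concepts in a privately learnable class. It is convenient to replace a probabilistic representation by a single random hypothesis. This form is implicit in~\cite{BNS} and appears, for example, in~\cite{AMSY,DS}.

\begin{definition}
Let $0<p\le1$. An \emph{$(\alpha,p)$-prior for $\CCC$ over $\BBB$} is the distribution $\mu$ of a random hypothesis in $\BBB$ such that, for every $c\in\CCC$ and every $\DDD$,
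$$\Pr_{h\sim\mu}[\error_\DDD(c,h)\le\alpha]\ge p.$$
\end{definition}

\begin{remark}\label{rem:prior}
An $(\alpha,\frac14)$-probabilistic representation of size $r$ using $\BBB$ gives an $(\alpha,\frac34e^{-r})$-prior over $\BBB$. Draw a class from the representation, and then a uniform member of that class.
\end{remark}

\begin{example}[Points]
Let the values $h(x)$, $x\in\N$, be independent bits with mean $\alpha/2$. It is shown in~\cite[Section~7]{BNS} that this is an $(\alpha,\alpha/4)$-prior for the point functions over $\N$. Its support has infinite VC dimension.
\end{example}

The next lemma is the argument of~\cite[Section~3.1]{BNS}. We include it to keep track of the hypothesis class.

\begin{lemma}\label{lem:prior}
Let $A$ be an $(\alpha,\beta,\epsilon)$-PPAC learner for $\CCC$ using $\BBB$ with sample size $m$, where $\beta<1$.
\begin{enumerate}
\item $\CCC$ has an $(\alpha,(1-\beta)e^{-\epsilon m})$-prior over $\BBB$.
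\item If $\alpha\le\frac18$ and $\beta\le\frac12$, then $\CCC$ has a $(\frac18,\frac18e^{-32\alpha\epsilon m})$-prior over $\BBB$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, run $A$ on a fixed database. Apply~\eqref{eq:group} with $k=m$, and average over a random sample.

For the second, fix $x_0\in X$, and let $S_\sigma$ consist of $m$ copies of $(x_0,\sigma)$. Let $\mu$ be the distribution of $A(S_\sigma)$ for a uniform bit $\sigma$. Given $c$ and $\DDD$, let $G$ be the set of $\frac18$-good hypotheses. Let $\DDD'$ draw from $\DDD$ with probability $8\alpha$, and return $x_0$ otherwise. Every $\alpha$-good hypothesis for $c$ and $\DDD'$ lies in $G$.

Let $S$ be a sample from $\DDD'$ labeled by $c$. Then $A(S)\in G$ with probability at least $\frac12$. By Markov's inequality, $S$ differs from $S_{c(x_0)}$ in more than $32\alpha m$ entries with probability at most $\frac14$. Hence some fixed $S$ within distance $32\alpha m$ of $S_{c(x_0)}$ has $\Pr[A(S)\in G]\ge\frac14$. By~\eqref{eq:group}, $\mu(G)\ge\frac12\cdot\frac14e^{-32\alpha\epsilon m}$.
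\end{proof}

\subsection{Counting the Concepts of a Class with a Prior}

We first show that a bounded reweighting of a prior predicts a given concept at every point (Lemma~\ref{lem:minimax}). Sampling from this reweighting recovers the concept exactly, which lets us count concepts (Lemma~\ref{lem:count}). We then specialize to priors over the class itself.

\begin{lemma}\label{lem:minimax}
Let $X$ be finite, and let $\mu$ be an $(\alpha,p)$-prior for $\CCC$ over $\BBB$. For every $c\in\CCC$ there is a distribution $\nu_c$ on $\BBB$ such that
$$\nu_c(h)\le\mu(h)/p\quad\text{for all }h\in\BBB,\qquad\text{and}\qquad\Pr_{h\sim\nu_c}[h(x)\ne c(x)]\le\alpha\quad\text{for all }x\in X.$$
\end{lemma}

\begin{proof}
Let $M$ be the set of distributions $\nu$ on $\BBB$ with $\nu\le\mu/p$. It is compact and convex. The function $f(\nu,\DDD)=\E_{h\sim\nu}[\error_\DDD(c,h)]$ is bilinear. For every $\DDD$, conditioning $\mu$ on the $\alpha$-good hypotheses gives some $\nu\in M$ with $f(\nu,\DDD)\le\alpha$. By the minimax theorem, a single $\nu_c\in M$ has $f(\nu_c,\DDD)\le\alpha$ for all $\DDD$. Now take $\DDD$ concentrated on $x$.
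\end{proof}

\begin{lemma}\label{lem:count}
Let $\gamma>0$. Suppose that $\CCC$ has a $(\frac12-\gamma,p)$-prior over a class $\BBB$ of finite dual VC dimension. Then $|\CCC|\le2p^{-T}$, where $T=\lceil K\VC^*(\BBB)/\gamma^2\rceil$.
\end{lemma}

\begin{proof}
Every finite set of concepts remains distinct on some finite set of points, and the restriction of a prior is a prior for the restricted class. It therefore suffices to treat a finite $X$.

Let $\mu$ be the prior. For $c\in\CCC$ define
$$E_c=\{(h_1,\dots,h_T)\in\BBB^T:\ \maj(h_1,\dots,h_T)=c\}.$$
Draw $h_1,\dots,h_T$ independently from the distribution $\nu_c$ of Lemma~\ref{lem:minimax}. By Proposition~\ref{prop:uc}, with probability at least $\frac12$ the fraction of these hypotheses that err on $x$ is less than $(\frac12-\gamma)+\gamma=\frac12$, simultaneously for all $x$. Thus $\nu_c^T(E_c)\ge\frac12$. Since $\mu\ge p\nu_c$ pointwise,
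$$\mu^T(E_c)\ge p^T\nu_c^T(E_c)\ge p^T/2.$$
The sets $E_c$ are pairwise disjoint, so $|\CCC|\cdot p^T/2\le1$.
\end{proof}

\begin{claim}\label{clm:vc}
If $\CCC$ has a $(\frac12-\gamma,p)$-prior with $\gamma>0$, then $\VC(\CCC)\le\ln(1/p)/(2\gamma^2)$.
\end{claim}

\begin{proof}
Let $\DDD$ be uniform on a shattered set of size $v$, and choose $c\in\CCC$ so that its labeling of this set is uniform. By Hoeffding's inequality, a fixed $h$ is $(\frac12-\gamma)$-good with probability at most $e^{-2\gamma^2v}$. Averaging over the prior gives $p\le e^{-2\gamma^2v}$.
\end{proof}

\begin{corollary}\label{cor:self}
If $\CCC$ has a $(\frac14,p)$-prior over $\CCC$, then $\VC^*(\CCC)\le2p^{-6}$ and $\ln|\CCC|=O(p^{-7})$.
\end{corollary}

\begin{proof}
Claim~\ref{clm:vc} gives $\VC(\CCC)\le8\ln(1/p)$. As $8\ln2<6$, Proposition~\ref{prop:assouad} gives the first bound. Lemma~\ref{lem:count} then gives $\ln|\CCC|\le\ln2+O(p^{-6}\ln(1/p))$.
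\end{proof}

\begin{lemma}\label{lem:union}
Let $\alpha<\frac12$, and suppose that $\CCC$ has an $(\alpha,p)$-prior over $\BBB$. If $\BBB$ is a countable union of classes of finite VC dimension, or if $\BBB=\CCC$, then $\CCC$ is finite.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:vc}, the second case is a special case of the first. So let $\BBB=\bigcup_j\BBB_j$ with every $\VC(\BBB_j)$ finite. Replace each $\BBB_j$ by its closure in the product space $\{0,1\}^X$. This makes it measurable and does not change its restrictions to finite sets.

Let $\mu$ be the prior. For some $J$, the class $\BBB'=\BBB_1\cup\dots\cup\BBB_J$ has $\mu(\BBB')\ge1-p/2$. Conditioning $\mu$ on $\BBB'$ gives an $(\alpha,p/2)$-prior over $\BBB'$. By Sauer's lemma $\VC(\BBB')$ is finite, and hence so is $\VC^*(\BBB')$. Lemma~\ref{lem:count} now applies.
\end{proof}

We can now state our two main theorems.

\begin{theorem}\label{thm:finite}
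Let $0<\alpha<\frac12$, $0<\beta<1$ and $\epsilon>0$. A concept class has a proper $(\alpha,\beta,\epsilon)$-PPAC learner if and only if it is finite. Moreover, no infinite class has an $(\alpha,\beta,\epsilon)$-PPAC learner using a countable union of classes of finite VC dimension.
\end{theorem}

\begin{proof}
Finite classes have proper learners by~\cite{KLNRS}. The other statements follow from the first item of Lemma~\ref{lem:prior} and Lemma~\ref{lem:union}.
\end{proof}

\begin{example}
Fix any map from $X$ to $\mathbb R^n$. Thresholded ReLU networks with a given architecture and arbitrary real weights form a class of finite VC dimension~\cite{GJ}. There are countably many architectures. So no private learner that outputs such networks learns an infinite class.
\end{example}

\begin{theorem}\label{thm:lower}
Let $\alpha\le\frac18$, $\beta\le\frac12$ and $|\CCC|\ge2$. Let $A$ be an $(\alpha,\beta,\epsilon)$-PPAC learner for $\CCC$ with sample size $m$.
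\begin{enumerate}
\item If $A$ uses a class $\BBB$ of finite VC dimension, then $\alpha\epsilon m\ge\Omega\big(\ln|\CCC|/\VC^*(\BBB)\big)-O(1)$.
\item If $A$ is proper, then $\alpha\epsilon m\ge\Omega\big(2^{-\VC(\CCC)}\ln|\CCC|+\ln\ln|\CCC|\big)-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:prior} gives a $(\frac14,p)$-prior with $\ln(1/p)=32\alpha\epsilon m+\ln8$. By Lemma~\ref{lem:count}, $\ln(1/p)\ge\ln(|\CCC|/2)/T$ with $T=O(\VC^*(\BBB))$. This is the first item.

For a proper learner, $\VC(\CCC)$ is finite by Claim~\ref{clm:vc}. The first item and Proposition~\ref{prop:assouad} give the term $2^{-\VC(\CCC)}\ln|\CCC|$. Corollary~\ref{cor:self} gives $\ln(1/p)\ge\frac17\ln\ln|\CCC|-O(1)$. Average the two bounds.
\end{proof}

In particular, fix $v$, and let $\alpha\le\frac18$, $\beta=\frac14$ and $\epsilon\le1$. Every sufficiently large finite class of VC dimension at most $v$ has proper sample complexity $\Theta_v(\ln|\CCC|/(\alpha\epsilon))$.

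\subsection{A Matching Upper Bound}

Both the factor $2^{-\VC(\CCC)}$ and the double logarithm in Theorem~\ref{thm:lower} are necessary. To see this, we add to the point functions the tests of the standard fingerprinting protocol for equality~\cite{KN}.

\begin{definition}
Let $X$ be the set of polynomials of degree at most $\Delta$ over $\F_q$. For $a,b\in\F_q$, let $h_{a,b}(P)=1$ if and only if $P(a)=b$. The class $\RS_{q,\Delta}$ consists of the point functions over $X$ and all the functions $h_{a,b}$.
\end{definition}

\begin{claim}\label{clm:rs}
The class $\RS_{q,\Delta}$ has at least $q^{\Delta+1}$ concepts and a proper $(\Delta/q)$-representation of size at most $2\ln q$. If $v\ge1$ is an integer with $\Delta<2^{v-1}$, then $\VC(\RS_{q,\Delta})\le v$.
\end{claim}

\begin{proof}
There are $q^{\Delta+1}$ point functions. For the representation take all the $h_{a,b}$. Each of them represents itself. For a point function $c_P$, choose $a$ uniformly. Then $h_{a,P(a)}$ is correct on $P$, and errs on any $Q\ne P$ with probability at most $\Delta/q$. Apply Observation~\ref{obs:avg}.

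Suppose that a set of size $u\ge2$ is shattered, and let $P\ne Q$ be two of its points. At least $2^{u-2}$ concepts label both by $1$. Each is of the form $h_{a,P(a)}$ for a root $a$ of $P-Q$. So $2^{u-2}\le\Delta<2^{v-1}$, and $u\le v$.
\end{proof}

\begin{theorem}\label{thm:tight}
Let $N$ be larger than an absolute constant, let $v\ge1$ be an integer, and let $\epsilon\le1$ and $1/\ln N\le\alpha\le\frac18$. Over all classes with $|\CCC|\ge N$ and $\VC(\CCC)\le v$, the smallest sample size of a proper $(\alpha,\frac14,\epsilon)$-PPAC learner is
$$\Theta\left(\frac1{\alpha\epsilon}\Big(\frac{\ln N}{2^v}+\ln\ln N\Big)\right).$$
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, set $\Delta+1=\min\{2^{v-1},\lceil\ln N\rceil\}$. Let $q$ be the least power of two that is at least $\max\{N^{1/(\Delta+1)},6\Delta/\alpha\}$. Then $\ln q=O(2^{-v}\ln N+\ln\ln N)$. Apply Claim~\ref{clm:rs} and Proposition~\ref{prop:learn} to $\RS_{q,\Delta}$.
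\end{proof}

\section{From a Proper Learner to a Deterministic Representation}

The derandomization of~\cite{BNS}, like Newman's theorem~\cite{Newman}, adds $\ln\ln|X|$ to the size of a representation. We use the same sampling approach, but Lemma~\ref{lem:count} lets us charge the loss to the hypothesis class instead of the domain.

\begin{lemma}\label{lem:derand}
Let $0<\alpha,\gamma\le\frac14$ and let $X$ be finite. If $\CCC$ has an $(\alpha,p)$-prior over $\BBB$, then
$$\DRepDim_{\alpha+\gamma}(\CCC,\BBB)\le\ln\frac1p+\ln\ln\frac ep+2\ln\frac{\VC^*(\BBB)}{\gamma}+O(1).$$
\end{lemma}

\begin{proof}
Let $\mu$ be the prior, and let $T=\lceil K\VC^*(\BBB)/\gamma^2\rceil$. Choose $\HHH$ as follows.
$$\boxed{\begin{array}{ll}
1.&\text{Set }n=\lceil4\ln|\CCC|\rceil+1.\\
2.&\text{Draw }n\text{ independent blocks, each of }\lceil4T/p\rceil\text{ independent hypotheses from }\mu.\\
3.&\text{Return the set }\HHH\text{ of all hypotheses drawn.}
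\end{array}}$$
Say that a block \emph{serves} $c$ if it has $T$ entries such that, on every point, at most an $\alpha+\gamma$ fraction of them disagree with $c$.

Fix $c$, and view a block as the beginning of an infinite sequence of draws from $\mu$. Mark each draw $h$ independently with probability $p\nu_c(h)/\mu(h)$, which is at most $1$ by Lemma~\ref{lem:minimax}. Every draw is marked with probability $p$, and the marked draws are independent samples from $\nu_c$. Consider two events:
\begin{description}
\item[$E_1$] The first $T$ marked draws lie within the block.
\item[$E_2$] On every point, at most an $\alpha+\gamma$ fraction of the first $T$ marked draws disagree with $c$.
\end{description}
The expected position of the $T$-th mark is $T/p$, so $\Pr[E_1]\ge\frac34$ by Markov's inequality. By Proposition~\ref{prop:uc}, $\Pr[E_2]\ge\frac12$. Hence a block serves $c$ with probability at least $\frac14$.

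As $|\CCC|(3/4)^n<1$, there is an outcome in which every concept is served by some block. By Observation~\ref{obs:avg}, the resulting $\HHH$ is an $(\alpha+\gamma)$-representation. Finally, Lemma~\ref{lem:count} gives $n=O(\VC^*(\BBB)\ln(e/p))$, so
$$|\HHH|=O\left(\frac{\VC^*(\BBB)^2\ln(e/p)}{\gamma^2p}\right).\qedhere$$
\end{proof}

\begin{theorem}\label{thm:derand}
For every class $\CCC$ and all $0<\alpha,\gamma\le\frac14$,
$$\DRepDim_{\alpha+\gamma}(\CCC,\CCC)=O\big(\RepDim_\alpha(\CCC,\CCC)+\ln(1/\gamma)\big).$$
The same bound holds with $\epsilon m$ in place of $\RepDim_\alpha(\CCC,\CCC)$ whenever $\CCC$ has a proper $(\alpha,\frac12,\epsilon)$-PPAC learner with sample size $m$.
\end{theorem}

\begin{proof}
Let $r$ denote $\RepDim_\alpha(\CCC,\CCC)$ or $\epsilon m$, and assume it is finite. By Remark~\ref{rem:prior} or Lemma~\ref{lem:prior}, $\CCC$ has an $(\alpha,\frac12e^{-r})$-prior over itself. By Corollary~\ref{cor:self}, $\CCC$ is finite and $\ln\VC^*(\CCC)=O(r+1)$. Apply Remark~\ref{rem:finite} and Lemma~\ref{lem:derand}.
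\end{proof}

Thus, for constant parameters and up to the loss $\gamma$ in accuracy, the exponential mechanism over a fixed subclass is an optimal proper learner. We next determine the cost of making a class properly learnable by enlarging it.

\begin{theorem}\label{thm:super}
Let $\CCC$ be finite, let $k=\DRepDim(\CCC)$, and consider $\alpha\le\frac18$, $\beta\le\frac12$ and $\epsilon\le1$.
\begin{enumerate}
\item Every proper $(\alpha,\beta,\epsilon)$-PPAC learner for a class $\CCC'\supseteq\CCC$ has $\alpha\epsilon m\ge\Omega(k)-O(1)$.
\item For every $\alpha$, some $\CCC'\supseteq\CCC$ has such a learner with $\alpha\epsilon m=O(k\ln(1/\alpha)+\ln(1/\beta))$.
\item A single $\CCC'\supseteq\CCC$ has such learners for all $\alpha$, with $\alpha\epsilon m=O(k^3+\ln(1/\beta))+e^{O(\sqrt{\ln(1/\alpha)})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, Lemma~\ref{lem:prior} gives a $(\frac18,p)$-prior for $\CCC'$ over $\CCC'$ with $\ln(1/p)=O(\alpha\epsilon m+1)$. By Corollary~\ref{cor:self}, Remark~\ref{rem:finite} and Lemma~\ref{lem:derand} with $\gamma=\frac18$, the class $\CCC'$ has a $\frac14$-representation of size $O(\alpha\epsilon m+1)$. It also represents $\CCC$.

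For the other items we may assume that $X$ is finite. Let $\HHH_0$ be a $\frac14$-representation of $\CCC$ of size at most $k$. The uniform distribution on it is a $(\frac14,e^{-k})$-prior. For $\eta\le\frac12$, let $\HHH_\eta$ consist of all majorities of $\lceil8\ln(1/\eta)\rceil$ members of $\HHH_0$, with repetitions allowed. By Lemma~\ref{lem:minimax} and Hoeffding's inequality, the majority of this many draws from $\nu_c$ errs on any given point with probability at most $\eta$. So $\HHH_\eta$ is a proper $\eta$-representation of $\CCC\cup\HHH_\eta$, of size $O(k\ln(1/\eta))$. The second item follows from Proposition~\ref{prop:learn} with $\eta=\alpha/6$.

For the third, take $\eta=e^{-(k+1)^2}$ and $\CCC'=\CCC\cup\HHH_\eta$. If $\alpha/6\ge\eta$, use the representation $\HHH_\eta$, of size $O(k^3+1)$. Otherwise $k+1\le\sqrt{\ln(6/\alpha)}$, and we use $\CCC'$ itself. Since $\VC^*(\HHH_0)\le e^k$, Lemma~\ref{lem:count} gives $\ln|\CCC|\le e^{O(k+1)}$. Hence $\ln|\CCC'|\le e^{O(\sqrt{\ln(1/\alpha)})}$.
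\end{proof}

\section{Proper Representations and Teaching Sets}

Theorem~\ref{thm:derand} shows that a proper learner can restrict itself to a fixed subclass. We now identify such a subclass.

\begin{definition}[\cite{GK}]
A set $Y\subseteq X$ is a \emph{teaching set} for $c\in\CCC$ if no other member of $\CCC$ agrees with $c$ on $Y$. For an integer $t\ge1$, let $\CCC[t]$ be the set of concepts that have a teaching set of size at most $t$.
\end{definition}

\begin{lemma}\label{lem:teachLower}
If $t<1/\alpha$ and $\CCC$ has an $(\alpha,p)$-prior over $\CCC$, then $|\CCC[t]|\le1/p$.
\end{lemma}

\begin{proof}
For $c\in\CCC[t]$, let $\DDD$ be uniform on a nonempty teaching set of size at most $t$. Every other concept has error at least $1/t>\alpha$. So the prior gives mass at least $p$ to $c$ itself.
\end{proof}

For the converse we use two known facts about a finite class of VC dimension at most $v$, where $v\ge1$.
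\begin{description}
\item[F1] For every concept $c$, distribution $\DDD$ and $\alpha\le\frac12$, there is a set of $O(\frac v\alpha\ln\frac1\alpha)$ points such that every concept agreeing with $c$ on it is $\alpha$-good. This is the $\varepsilon$-net theorem~\cite{HW,BEHW}.
\item[F2] Some concept has a teaching set of size $O(v^2)$. This is due to Hu, Wu, Li and Wang~\cite{HWLW}.
\end{description}

\begin{lemma}\label{lem:teachUpper}
Let $\CCC$ be finite with $\VC(\CCC)=v\ge1$, and let $\alpha\le\frac12$. For some $t=O(\frac v\alpha\ln\frac1\alpha+v^2)$, the class $\CCC[t]$ is an $\alpha$-representation of $\CCC$.
\end{lemma}

\begin{proof}
Fix $c$ and $\DDD$, and let $Y$ be the set from F1. Let $\CCC_Y$ be the class of concepts that agree with $c$ on $Y$. By F2, some $h\in\CCC_Y$ has a teaching set $Y'$ of size $O(v^2)$ within $\CCC_Y$. Then $h$ is $\alpha$-good, and $Y\cup Y'$ is a teaching set for $h$ within $\CCC$.
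\end{proof}

\begin{theorem}\label{thm:teach}
Let $\CCC_1,\CCC_2,\dots$ be concept classes. The following are equivalent.
\begin{enumerate}
\item For all $n$ and $\alpha$, the class $\CCC_n$ has a proper $(\alpha,\frac14,1)$-PPAC learner with sample size $\poly(n,1/\alpha)$.
\item Every $\CCC_n$ is finite, $\VC(\CCC_n)\le\poly(n)$, and $|\CCC_n[t]|\le2^{\poly(n,t)}$ for all $n$ and $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the first statement. Theorem~\ref{thm:finite} gives finiteness. Lemma~\ref{lem:prior} and Claim~\ref{clm:vc}, with $\alpha=\frac14$, bound the VC dimension. Lemmas~\ref{lem:prior} and~\ref{lem:teachLower}, with $\alpha=1/(t+2)$, bound $|\CCC_n[t]|$. The converse follows from Lemma~\ref{lem:teachUpper} and Proposition~\ref{prop:learn}.
\end{proof}

The size of a proper representation can be very sensitive to the accuracy.

\begin{example}[The cost of proper boosting]\label{ex:boost}
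By Remark~\ref{rem:prior} and Corollary~\ref{cor:self}, every class and every $\alpha$ satisfy
$$\RepDim_\alpha(\CCC,\CCC)\le\ln|\CCC|\le e^{O(\RepDim_{1/4}(\CCC,\CCC)+1)}.$$
The exponential increase can occur already between the accuracies $\frac18$ and $\frac1{10}$. Let $q\ge8$ be a power of two, and let $\CCC=\RS_{q,q/8}$. By Claim~\ref{clm:rs}, $\RepDim_{1/8}(\CCC,\CCC)\le2\ln q$.

Partition $\F_q$ into sets $A_1,\dots,A_8$ of equal size. The polynomial $P$, together with the eight polynomials $P+\prod_{a\in A_i}(z-a)$, is a teaching set for $c_P$. Indeed, any other concept that labels $P$ by $1$ is some $h_{a,P(a)}$, and it also labels the $i$-th polynomial by $1$ when $a\in A_i$. By Lemma~\ref{lem:teachLower}, $\RepDim_{1/10}(\CCC,\CCC)=\Omega(q\ln q)$.
\end{example}

\section{Extensions}

\subsection{$(\epsilon,\delta)$-Differential Privacy}

Approximate privacy adds $\delta$ to the right-hand side of the privacy inequality. Some infinite classes then become properly learnable~\cite{GGKM}. We show that all of them pay for a small $\delta$.

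\begin{corollary}
Let $\CCC$ be infinite, $\alpha\le\frac18$ and $\beta\le\frac12$. Consider an $(\epsilon,\delta)$-differentially private learner for $\CCC$ with accuracy $\alpha$ and confidence $1-\beta$. If it is proper, or uses a countable union of classes of finite VC dimension, then
$$m\ge\frac1{32\alpha\epsilon}\ln\frac{\epsilon}{4\delta}.$$
\end{corollary}

\begin{proof}
As in~\cite[Section~6.1]{BNS}, the right-hand side of~\eqref{eq:group} decreases by at most $\delta\sum_{i\ge1}e^{-\epsilon i}\le\delta/\epsilon$. The proof of Lemma~\ref{lem:prior} then gives a $(\frac18,p)$-prior with $p=\frac18e^{-32\alpha\epsilon m}-\frac\delta{2\epsilon}$, provided that $p>0$. By Lemma~\ref{lem:union} no such prior exists, so $p\le0$.
\end{proof}

\subsection{Sample Sizes That Depend on the Target}

Fix $0<\alpha<\frac12$, $0<\beta<1$ and $\epsilon>0$. Say that $\CCC$ has a \emph{non-uniform} proper private learner if there are $\epsilon$-differentially private algorithms $A_1,A_2,\dots$ with outputs in $\CCC$, where $A_m$ takes $m$ examples, such that the following holds. For every $c\in\CCC$ and all $m\ge m(c)$, algorithm $A_m$ meets the PAC requirement for $c$ under every distribution.

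\begin{corollary}
A class has a non-uniform proper private learner if and only if it is countable.
\end{corollary}

\begin{proof}
Let $\CCC_m$ be the set of concepts for which $A_m$ meets the requirement. By Lemma~\ref{lem:prior} and Claim~\ref{clm:vc}, $\VC(\CCC_m)$ is finite. So $\CCC=\bigcup_m\CCC_m$ is a countable union of classes of finite VC dimension. Since $A_m$ learns $\CCC_m$ using $\CCC$, Theorem~\ref{thm:finite} shows that every $\CCC_m$ is finite.

Conversely, enumerate $\CCC$. Its first $m$ concepts have a proper learner with $O_{\alpha,\beta,\epsilon}(\ln m)$ samples. This is at most $m$ for all large $m$, so we can take that learner as $A_m$.
\end{proof}

\section{Representations for Points}

We end with two constructions for $\point_d$. The first gives the exact tradeoff between the sample size and the VC dimension of the hypothesis class. It uses a random code, similarly to the representation in~\cite{BKN}.

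\begin{claim}
Fix $\alpha\le\frac18$, $\beta\le\frac12$ and $\epsilon\le1$. For every integer $v\ge1$, the smallest sample size of an $(\alpha,\beta,\epsilon)$-PPAC learner for $\point_d$ using a class of VC dimension at most $v$ is $\Theta_{\alpha,\beta,\epsilon}(1+d/2^v)$.
\end{claim}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, Proposition~\ref{prop:assouad} and $m\ge1$.

Let $n=2^{v-1}$, $\rho=\alpha\beta/24$ and $q=2^{\lceil(2d/n+2)/\rho\rceil}$. Assign to each $x\in\{0,1\}^d$ an independent uniform word $f(x)\in\{1,\dots,q\}^n$. Two given words agree in at least $\rho n$ positions with probability at most $2^nq^{-\rho n}<2^{-2d}$. So we can fix an $f$ for which no two words do.

Let $h_{i,b}(x)=1$ if and only if $f(x)_i=b$. Every point is labeled $1$ by at most $n$ of these hypotheses, so their class has VC dimension at most $1+\log_2n=v$. Choose $i$ uniformly and return the class $\{h_{i,b}\}_b$. For a target $c_x$, its member $h_{i,f(x)_i}$ has expected error at most $\rho$ under any distribution. By Markov's inequality, we have an $(\alpha/6,\beta/4)$-probabilistic representation of size at most $\ln q$. Apply Proposition~\ref{prop:learn}.
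\end{proof}

\subsection{A Class That Represents Itself at Every Accuracy}

The class $\RS_{q,\Delta}$ has two levels, and its lower level is useful only for $\alpha\ge\Delta/q$. Adding fingerprints over a larger field gives better accuracy, but they too would need a small representation at constant accuracy. We want many levels, each representing all those above it, with an error that is exponentially small in nearly the size of the next level. We obtain them by replacing the variables of a polynomial, one at a time, with random \emph{polynomials} in the remaining variables.

Fix a prime power $q$ and integer weights $1\le w_1\le\dots\le w_L\le W$, with $q\ge(LW)^2$. The \emph{weight} of a monomial $z_1^{e_1}\cdots z_L^{e_L}$ is $\sum_je_jw_j$. Let $V_i(u)\subseteq\F_q[z_1,\dots,z_i]$ be the span of the monomials of weight at most $u$, and let $n_i(u)$ be its dimension. In particular $V_0(u)=\F_q$. For $1\le i\le L$ set
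$$\kappa_i=n_{i-1}(w_i).$$
Note that $1\le\kappa_1\le\dots\le\kappa_L$.

\begin{definition}
The domain is $X=V_L(W)$. A \emph{concept of level $i$}, for $0\le i\le L$, is given by polynomials $g_j\in V_i(w_j)$ for $i<j\le L$ and a polynomial $b\in V_i(W)$. It labels $P\in X$ by $1$ if and only if
$$P(z_1,\dots,z_i,g_{i+1},\dots,g_L)=b$$
as formal polynomials. Let $\TTT_i$ be the class of concepts of level at most $i$, and let $\TTT=\TTT_L$.
\end{definition}

The concepts of level $L$ are the point functions over $X$.

\begin{lemma}\label{lem:step}
For $0\le i<L$, the class $\TTT_i$ is a $q^{-\kappa_{i+1}/2}$-representation of $\TTT$.
\end{lemma}

\begin{proof}
Consider the following random step, applied to a concept $(g_{\ell+1},\dots,g_L;b)$ of level $\ell\ge1$.
$$\boxed{\begin{array}{ll}
1.&\text{Choose }g\in V_{\ell-1}(w_\ell)\text{ uniformly.}\\
2.&\text{Let }\phi\text{ be the substitution }z_\ell\mapsto g.\\
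3.&\text{Return }\big(g,\phi(g_{\ell+1}),\dots,\phi(g_L);\ \phi(b)\big).
\end{array}}$$
Since $\phi$ maps $V_\ell(u)$ into $V_{\ell-1}(u)$ for every $u$, the result is a concept of level $\ell-1$.

Fix $P\in X$, and let $R=P(z_1,\dots,z_\ell,g_{\ell+1},\dots,g_L)-b$, which lies in $V_\ell(W)$. The old concept labels $P$ by $1$ exactly when $R=0$, and the new one does so exactly when $\phi(R)=0$. If $R=0$, the label is unchanged. Otherwise $R$ is a nonzero polynomial in $z_\ell$, of degree at most $W$, over the integral domain $\F_q[z_1,\dots,z_{\ell-1}]$. It has at most $W$ roots there. As $g$ is uniform among $q^{\kappa_\ell}$ elements, the label of $P$ changes with probability at most $Wq^{-\kappa_\ell}$.

Now start from any concept of level greater than $i$, and repeat the step until level $i$ is reached. The label of any fixed $P$ changes with probability at most
$$\sum_{\ell>i}Wq^{-\kappa_\ell}\le LWq^{-\kappa_{i+1}}\le q^{1/2-\kappa_{i+1}}\le q^{-\kappa_{i+1}/2}.$$
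Concepts in $\TTT_i$ represent themselves. Observation~\ref{obs:avg} completes the proof.
\end{proof}

\begin{lemma}\label{lem:tower}
For every $\alpha\in(0,1)$ there is an $i\in\{0,\dots,L\}$ such that
$$\DRepDim_\alpha(\TTT,\TTT)\le2(L+1)\,n_i(W)\ln q,$$
and either $i=0$ or $\kappa_i\ln q<2\ln(1/\alpha)$.
\end{lemma}

\begin{proof}
Take the largest $i\ge1$ with $q^{-\kappa_i/2}>\alpha$, or $i=0$ if there is none. Then $\TTT_i$ is an $\alpha$-representation, by Lemma~\ref{lem:step} if $i<L$ and trivially if $i=L$. A concept of level at most $i$ is specified by its level and by at most $L+1$ members of $V_i(W)$. Hence $|\TTT_i|\le(L+1)q^{(L+1)n_i(W)}\le q^{2(L+1)n_i(W)}$.
\end{proof}

It remains to choose the weights. We need $n_L(W)$ to be large, while $n_i(W)$ stays close to $\kappa_i$ at every level.

\begin{theorem}\label{thm:tower}
For every sufficiently large $d$ there are classes $\CCC,\CCC'\supseteq\point_d$ over $\{0,1\}^d$ such that, for all $\alpha\le\frac18$,
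\begin{align*}
\DRepDim_\alpha(\CCC,\CCC)&\le d^{O(1/\ln\ln d)}\cdot\ln(1/\alpha),\\
\DRepDim_\alpha(\CCC',\CCC')&\le O(\ln^4d)+e^{O((\ln\ln(1/\alpha))^3)}.
\end{align*}
In particular, for all $\alpha\le\frac18$ and $\epsilon\le1$, the class $\CCC$ has a proper $(\alpha,\frac14,\epsilon)$-PPAC learner with sample size $d^{O(1/\ln\ln d)}\ln(1/\alpha)/(\alpha\epsilon)$.
\end{theorem}

\begin{proof}
In both cases we choose parameters with $n_L(W)\ge d$, so that $|X|\ge2^d$. We then restrict $\TTT$ to any $2^d$ points, identified with $\{0,1\}^d$. The restricted class contains $\point_d$, and proper representations restrict to proper representations.

\myparagraph{The class $\CCC$.} Let $L$ be the least positive integer with $L^2(\ln L-2)\ge\log_2d$, and let $s=L^2$. Then $s=O(\ln d/\ln\ln d)$. Set
$$W=2^s,\qquad\Delta_i=2^{\lfloor s/i\rfloor},\qquad w_i=W/\Delta_i,\qquad q=2^{4s}.$$
The weights are nondecreasing integers, and $q\ge(LW)^2$.

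Every exponent vector with $0\le e_i\le\Delta_i/L$ for all $i$ has weight at most $W$. There are at least $\prod_i(\Delta_i/L)$ such vectors, so
$$\log_2n_L(W)\ge\sum_{i=1}^L\Big(\frac si-1-\log_2L\Big)\ge s(\ln L-2)\ge\log_2d.$$

Next fix $i\ge1$. Divide the exponents of a monomial in $z_1,\dots,z_i$ by $\Delta_i$ and round down. This maps monomials of weight at most $W$ to monomials of weight at most $w_i$, and each image has at most $\Delta_i^{\,i}\le2^s$ preimages. The only monomial of weight at most $w_i$ that involves $z_i$ is $z_i$ itself. Therefore
$$n_i(W)\le2^sn_i(w_i)=2^s(\kappa_i+1)\le2^{s+1}\kappa_i.$$
The bound of Lemma~\ref{lem:tower} is thus $2(L+1)\ln q$ if $i=0$, and at most $(L+1)2^{s+3}\ln(1/\alpha)$ otherwise. Both are at most $2^{O(s)}\ln(1/\alpha)=d^{O(1/\ln\ln d)}\ln(1/\alpha)$. Proposition~\ref{prop:learn} gives the learner.

\myparagraph{The class $\CCC'$.} Let $L=W=\lceil\log_2d\rceil^2$, $w_i=i$ and $q=2^{4L}$. Again $q\ge(LW)^2$. The $2^j$ multilinear monomials in $z_1,\dots,z_j$ have weight at most $j^2$. Hence
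$$n_L(W)\ge2^{\sqrt L}\ge d\qquad\text{and}\qquad\kappa_i\ge2^{\lfloor\sqrt{i-1}\rfloor}.$$
Also, $n_i(W)\le(L+1)^i$.

Let $i$ be given by Lemma~\ref{lem:tower}, and write $\lambda=\ln(1/\alpha)$. If $i=0$, the size is $O(L^2)=O(\ln^4d)$. Otherwise $\kappa_iL<\lambda$, which implies both $L<\lambda$ and $i=O(\ln^2\lambda)$. The size is then at most $O(L^2)\cdot(L+1)^i\le e^{O(\ln^3\lambda)}$.
\end{proof}

\end{document}
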